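\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\def\g{{\gamma}}
\def\e{\mathrm{e}}
\def\d{\mathrm{d}}
\def\db{\bar\partial}
\def\la{{\langle}}
\def\ra{{\rangle}}
\def\CA{{\mathcal A}}
\def\CO{{\mathcal O}}
\def\CP{{\mathcal P}}
\def\CR{{\mathcal R}}
\def\CV{{\mathcal V}}
\def\CX{{\mathcal X}}
\def\CC{{\mathbb C}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\YY{{\mathbb Y}}
\def\bY{{\mathbf Y}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Conditioning of OPs on algebraic curves]{The conditioning of orthogonal polynomials on planar algebraic curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the sensitivity of bivariate orthogonal polynomials (OPs) on finitely many bounded arcs of any real planar algebraic curve to perturbations of the nodes and of the curve. For discrete inner products with a polynomial Nikolskii constant, whose nodes stay an inverse power of $n$ away from the singular points, the condition number at degree $n$ is $\e^{n\Delta}$ up to powers of $n$. Here $\Delta$ is the largest jump of a Green function between branches at a singular point of the complex projective curve. If $\Delta=0$, a Lanczos algorithm with refinement computes the OPs and their Jacobi matrices with polynomial cost and polynomial growth of rounding errors. If $\Delta>0$, as on $y^3=x^4-x^3$, $1\le x\le 2$, any algorithm that knows the curve only through rounded multiplications by $x$ and $y$ suffers exponential error growth on the given curve or a nearby one.
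\end{abstract}
\maketitle

\section{Introduction}

Orthogonal polynomials (OPs) are known explicitly on quadratic curves~\cite{OX} and cubic curves~\cite{FOX1}. For the curves $y^m=\phi(x)$, with $m=1,2$ and $\phi$ of any degree, Fasondini, Olver and Xu~\cite{FOX2} replaced explicit formulae by linear algebra: the Lanczos algorithm brings two commuting symmetric matrices to block-tridiagonal form. They observed that their recursion is unstable, added reorthogonalisation, and left the case $m>2$ open. Related Stieltjes and Arnoldi procedures are used on multivariate domains~\cite{LN,ZN}, and a spectral method inside curves is developed in~\cite{YFO}. In one variable, the Lanczos algorithm is provably stable for sufficiently regular measures~\cite{CT,Kn}. We know of no corresponding result on general curves, nor of an estimate for the condition number of the problem.

In this paper we find that condition number, up to powers of the degree $n$, on bounded arcs of every planar algebraic curve, under two mild hypotheses on the nodes and weights. It is $\e^{n\Delta}$, where $\Delta\ge0$ is read off from the singular points of the curve. These points may be complex, at infinity, or far from the arcs that carry the inner product. If $\Delta=0$, we give an algorithm whose rounding errors grow polynomially. This covers all nonsingular projective curves, and all the curves of~\cite{FOX2} over bounded intervals. If $\Delta>0$, a change of size $\e^{-n\Delta}$ in the equation of the curve changes the OPs and their Jacobi matrices by at least an inverse power of $n$. This happens already for $m=3$: on the smooth arc $y^3=x^4-x^3$, $1\le x\le2$, we have $\e^{\Delta}\approx5.95$. The precise statements are in section~\ref{sect:main}.

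Behind these results is a Markov inequality. A polynomial on a curve has many extensions of the same degree to the plane, and we show that the smallest gradient attainable is, in the worst case, $\e^{n\Delta}$ up to powers of $n$. Earlier Markov inequalities on algebraic sets concern tangential derivatives~\cite{BLMT,Ge}, or extensions of bounded degree in one variable, whose total degree may be larger~\cite{Be,BCK}. Extension from nonsingular curves belongs to the theory begun in~\cite{OT}, and extension with subexponential loss for metrics given on the ambient space appears in~\cite{Zh}. The closest relative of the condition $\Delta=0$ that we know is due to Coman, Guedj and Zeriahi~\cite{CGZ}, who found that disagreement between branches at infinity obstructs the extension of plurisubharmonic functions of logarithmic growth. For potential theory on curves, see~\cite{LM}. Our analytic tools are the $L^2$ estimates of H\"ormander and Skoda, and a patching of plurisubharmonic functions in the manner of Richberg~\cite{Ri}.

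\section{Bivariate OPs on $\rho(x,y)=0$}

Let $\rho$ be a real square-free polynomial of degree $d$ in $(x_1,x_2)=(x,y)$, let $\Gamma\subset\PP^2$ be the complex projective curve that it defines, and let $\nu:\CR\to\Gamma$ be the normalisation. Thus $\CR$ is a compact Riemann surface, possibly disconnected, and the points of $\CR$ above a singular point are the branches through it. We denote the set of all these points by $\Sigma$.

Let $\tilde\g$ be a finite union of non-degenerate closed arcs of the real locus of $\CR$, none of which reaches infinity, and put $\g=\nu(\tilde\g)\subset\RR^2$. Whole ovals are allowed. We discard the factors of $\rho$ whose components carry no arc, so a polynomial vanishes on $\g$ if and only if $\rho$ divides it. We write $\Pi_k$ for the bivariate polynomials of degree at most $k$ and $\|\cdot\|_\g$ for the maximum norm on $\g$. Matrices are measured in the Frobenius norm.

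\subsection{Connection and Jacobi matrices}

Let $\CX_1,\CX_2$ be commuting real symmetric $M\times M$ matrices whose joint eigenvalues, or \emph{nodes}, $z_1,\ldots,z_M$ lie on $\g$. Let $\bm v$ be a unit vector, with coordinates $v_\ell$ in an orthonormal eigenbasis. These data define
\[
\la f,g\ra=\big(f(\CX)\bm v\big)^{\top}g(\CX)\bm v=\sum_{\ell=1}^M v_\ell^2f(z_\ell)g(z_\ell),\qquad \|f\|^2=\la f,f\ra .
\]
The data may depend on the target degree $n$. For a fixed $A$, our hypotheses are
\begin{align}
\|p\|_\g&\le n^A\|p\|,\qquad p\in\Pi_{2n}, \tag{H1}\\
|\nabla\rho(z_\ell)|&\ge n^{-A},\qquad 1\le\ell\le M. \tag{H2}
\end{align}
The second is needed only for lower bounds, and it is automatic if $\g$ contains no singular point. We write $a\preceq b$ if $a\le n^cb$ for all $n\ge n_0$, where $c$ and $n_0$ depend only on $\rho$, $\g$, $A$ and any other parameters that have been fixed. The letter $K$ denotes constants independent of $n$, and $n$ is always large.

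By (H1), the space $\CV_k$ of OPs of degree $k\le 2n$ has dimension $\min\{k+1,d\}$. Let the row $\YY_k$ be an orthonormal basis of $\CV_k$, with $\YY_0=1$. In the quasimatrix notation of~\cite{FOX2}, the OPs and the connection matrix are
\[
\bY=\big(\YY_0\,|\,\cdots\,|\,\YY_n\big),\qquad C=\bY(\CX)\bm v=\big(\CC_0\,|\,\cdots\,|\,\CC_n\big),\qquad C^{\top}C=I .
\]
A subscript ``$-$'' indicates that the last block column is removed. The three-term recurrences are
\begin{equation}\label{eq:rec}
x_i\bY_-=\bY J_i,\qquad \CX_iC_-=CJ_i,\qquad i=1,2,
\end{equation}
where $J=(J_1,J_2)$ are sections of the block-tridiagonal Jacobi matrices.

Each $\YY_k$ is unique only up to an orthogonal matrix, so we measure sensitivity through the projector $\CP=CC^{\top}$. A \emph{motion} is a smooth family of real nodes $z_\ell(t)$ on curves $\rho_t=0$, with $\rho_t\in\Pi_d$ smooth in $t$, that starts from the given nodes and curve. The weights stay fixed. For small $t$ the dimensions of the $\CV_k$ do not change, and we define
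\[
\cond_n=1+\sup\big\{\|\CP'(0)\|_2 : \text{motions with } |z_\ell'(0)|\le1 \text{ for all } \ell\big\}.
\]

\subsection{The Green function}

Let $g$ be the Green function of $\CR\setminus\tilde\g$ with poles at infinity. That is, $g$ vanishes on $\tilde\g$, is continuous at all finite points and harmonic at those off $\tilde\g$, and
\[
\psi=g-\tfrac12\log\big(1+|x|^2+|y|^2\big)
\]
is bounded. Since $\tilde\g$ consists of analytic arcs, $\psi$ extends to a H\"older continuous function on $\CR$. The exponent in our results is
\begin{equation}\label{eq:Delta}
\Delta=\max\big\{\psi(b)-\psi(a) : a,b\in\CR,\ \nu(a)=\nu(b)\big\}.
\end{equation}
Only singular points with at least two branches contribute. At a finite singular point the difference in (\ref{eq:Delta}) is simply $g(b)-g(a)$.

We identify $p\in\Pi_k$ with the form $P(w)=w_0^kp(w_1/w_0,w_2/w_0)$, which is a section of the line bundle $\CO(k)$ on $\PP^2$. For $\rho$ we keep the same letter. The modulus of a section is always taken at a unit vector $w$, so $|P|\e^{-k\psi}=|p|$ on $\tilde\g$. The maximum principle gives the Bernstein--Walsh inequality
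\begin{equation}\label{eq:BW}
|P|\le\|p\|_\g\,\e^{k\psi}\quad\text{on }\CR,\qquad p\in\Pi_k .
\end{equation}
Apply {\L}ojasiewicz's inequality to the squared chordal distance between $\nu(a)$ and $\nu(b)$, which is real analytic on $\CR\times\CR$. It gives $\alpha\in(0,1]$, which we may also take as a H\"older exponent of $\psi$, such that $\psi(b)-\psi(a)\le\Delta+K\dist(\nu(a),\nu(b))^\alpha$. We put $\delta=n^{-2/\alpha}$. Then $\e^{n\psi}$ varies by a bounded factor on discs of radius $\delta$ in $\CR$, and
\begin{equation}\label{eq:near}
\e^{n\psi(b)}\le(1+o(1))\,\e^{n\Delta+n\psi(a)}\qquad\text{if }\dist(\nu(a),\nu(b))\le K\delta .
\end{equation}

By (\ref{eq:BW}) and Cauchy's estimate, the derivative of $p\in\Pi_{2n}$ along $\tilde\g$ is $\preceq\|p\|_\g$. Hence
\begin{equation}\label{eq:arc}
|p|\ge\tfrac12\|p\|_\g\quad\text{on some arc of $\tilde\g$ of length }\succeq1 .
\end{equation}
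It follows that (H1) holds for the Jacobi-weight inner products of~\cite{FOX2}, once they are normalised and replaced by a Gauss rule exact on $\Pi_{4n}$. It also follows that every $\g$ carries data satisfying (H1) and (H2): take equal weights at points of $\tilde\g$ with spacing $n^{-B}$, for a large fixed $B$, and omit the points within $n^{-B}$ of $\Sigma$.

\subsection{Main results}\label{sect:main}

\begin{thm}\label{thm:cond}
If \emph{(H1)} holds, then $\cond_n\preceq\e^{n\Delta}$. If \emph{(H2)} also holds, then $\cond_n\succeq\e^{n\Delta}$.

Moreover, suppose that both hold and that $\Delta>0$. There is a fixed real $\sigma\in\Pi_d$ such that, for every $0<t\le\e^{-n\Delta}$, the nodes can be moved by distances $\preceq t$ onto the curve $\rho=t\sigma$ so that, for any choice of the two OP bases,
\begin{equation}\label{eq:lower}
\|C^t-C\|\succeq t\,\e^{n\Delta},\qquad \|J^t-J\|\succeq t\,\e^{n\Delta}.
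\end{equation}
Here the connection matrices are taken through degree $n$ and the Jacobi matrices through degree $n+d$.
\end{thm}

For rounding errors we use the usual normwise model with a parameter $u$. Products with $\CX_i$, and sums and products of stored matrices, have errors at most $u$ relative to the norms of the operands. The QR and singular value decompositions return, to within $u$, the exact factors of a matrix at relative distance at most $u$. In floating point arithmetic, $u$ is the unit roundoff times a polynomial in $M$ and $n$~\cite{Hi}.

\begin{thm}\label{thm:alg}
Suppose that \emph{(H1)} holds.
\begin{enumerate}
\item[(i)] Let $\Delta=0$. There is a fixed $c$ such that, if $u\le n^{-c}$, the algorithm of section~\ref{sect:alg} returns $\hat C$ and $\hat J$ with
\[
\|\hat C-C\|+\|\hat J-J\|\preceq u
\]
for some orthonormal OP basis. It uses $\preceq1$ matrix--vector products with $\CX_1,\CX_2$ and $\preceq M$ further operations, and it does not use the coefficients of $\rho$.
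\item[(ii)] Let $\Delta>0$ and suppose that \emph{(H2)} holds. Any deterministic algorithm that is given $\bm v$, $d$, $n$ and rounded products with $\CX_1,\CX_2$ can be forced to make an error $\succeq\min\{1,u\,\e^{n\Delta}\}$ in $C$, either for these data or for one of the perturbed data of Theorem~\ref{thm:cond}.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:markov}
For every $\g$ as above, the Markov factor
\[
\Lambda_n=\max_{p\in\Pi_n,\ \|p\|_\g\le1}\ \min_{h\in\Pi_{n-d}}\|\nabla(p-\rho h)\|_\g
\]
satisfies $\e^{n\Delta}\preceq\Lambda_n\preceq\e^{n\Delta}$. Furthermore, $\Delta=0$ if and only if there is a $c$ such that, for large $n$, every $p\in\Pi_n$ agrees on $\g$ with a polynomial in $\Pi_n$ that is bounded by $n^c\|p\|_\g$ within distance $n^{-c}$ of $\g$ in $\CC^2$.
\end{thm}

\section{Curves with explicit exponents}

\begin{prop}\label{prop:ex}
We have $\Delta=0$ if each singular point of $\Gamma$ has one branch, and in particular if $\Gamma$ is nonsingular. We also have $\Delta=0$ if $\g$ is the whole part of $y=\phi(x)$, or of $y^2=\phi(x)\ge0$, above a compact interval. For $y^3=x^4-x^3$, $1\le x\le2$, we have
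\[
\e^{\Delta}=\left(\frac{3+\sqrt8}{2+\sqrt3}\right)^4=5.948\ldots
\]
\end{prop}

\begin{proof}
In the first case, and for $y=\phi$, the map $\nu$ is injective. For $y^2=\phi$, the involution $y\mapsto-y$ preserves $\tilde\g$ and hence $\psi$. Its orbits are the fibres of $x:\CR\to\PP^1$, and all branches at a singular point lie in one fibre.

The last curve is parametrised by $x=1+\tau^3$, $y=\tau(1+\tau^3)$, with $\tilde\g=[0,1]$. Since $y$ has degree four in $\tau$, we have $g=4\operatorname{arccosh}(|\tau|+|\tau-1|)$. Since $\tau=y/x$, the only point with several branches is the origin, where $\tau=-1$ or $\tau=\e^{\pm i\pi/3}$. There $|\tau|+|\tau-1|$ equals $3$ and $2$, respectively.
\end{proof}

In this example the proof of Theorem~\ref{thm:cond} allows $\sigma=1$, so the harmful perturbation is a change in the constant coefficient of $\phi$.

\section{Extension of polynomials off the curve}

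We use H\"ormander's theorem in the following form~\cite[Ch.~5]{De}. Let $X$ be a projective manifold with a fixed K\"ahler form $\omega$ and canonical bundle $K_X$. Let $L$ be a line bundle with a continuous metric whose curvature current is at least $\omega$. Then every smooth $\db$-closed $(0,1)$-form $\theta$ with values in $K_X\otimes L$ equals $\db U$ for a smooth section $U$ with $\int|U|^2\le K\int|\theta|^2$, where $K$ does not depend on $L$.

\begin{lem}\label{lem:dbar}
Fix $j\ge1$, and let $k=n$ or $k=n-d$. Let $f$ be a smooth section of $\nu^*\CO(k)$ that is holomorphic within a distance $\succeq1$ of $\Sigma$ and satisfies $|\db f|\preceq\e^{n\psi}$. Suppose that, at each singular point, the germs of $f$ on the branches are restrictions of one holomorphic germ on $\PP^2$. Then there is a form $P$ of degree $k$ such that $|P-f|\preceq\e^{n\psi}$ on $\CR$ and $P-f$ vanishes to order $j$ on $\Sigma$.
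\end{lem}

\begin{proof}
Increase $j$ until any germs that vanish to order $j$ on the branches at a singular point come from one germ on $\PP^2$, that is, lie in the conductor~\cite[Ch.~IV]{Se}. Fix $k_0$ so that $L_0=\nu^*\CO(k_0)\otimes\CO(-j\Sigma)\otimes K_\CR^{-1}$ has positive degree on every component, and give $L_0$ a smooth metric of positive curvature. The metric $|\cdot|\e^{-\psi}$ on $\nu^*\CO(1)$ has non-negative curvature, because its local weight is the subharmonic function $g$ at finite points and is harmonic at infinity.

Apply H\"ormander's theorem with $L=\nu^*\CO(k-k_0)\otimes L_0$. Since $\db f$ vanishes near $\Sigma$, the twist by $\CO(-j\Sigma)$ increases its norm by a factor $\preceq1$. We obtain $U$, vanishing to order $j$ on $\Sigma$, with $\db U=\db f$ and $\int|U|^2\e^{-2n\psi}\preceq1$. The Cauchy--Pompeiu formula on discs of radius $\delta$ gives $|U|\preceq\e^{n\psi}$. By the choice of $j$, the difference $f-U$ is a holomorphic section of $\CO(k)$ on $\Gamma$ itself. It is the restriction of a form because $H^1(\PP^2,\CO(k-d))=0$.
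\end{proof}

We also need an elementary division estimate. If $W$ is a fixed nonzero polynomial and $F$ is holomorphic on a ball with centre $z$ and radius $r\le1$, then
\begin{equation}\label{eq:div}
|F(z)|\le Kr^{-\deg W}\sup|WF| .
\end{equation}
To see this, restrict to a line through $z$ in a fixed direction in which the leading form of $W$ is nonzero, and use the maximum principle on a circle at distance at least $r/K$ from the zeros of $W$. For the rest of this section $r=\delta^{d+1}$.

\begin{lem}\label{lem:local}
Let $p\in\Pi_n$ with $\|p\|_\g\le1$, and let $B\subset\PP^2$ be a ball of radius $3r$. There is a holomorphic section $F$ of $\CO(n)$ on $B$ such that $(P-F)/\rho$ is holomorphic and $|F|\preceq\e^{n\Delta+n\psi(a)}$ for every $a$ with $\nu(a)$ within $\delta$ of $B$.
\end{lem}

\begin{proof}
Cover $\PP^2$ by bounded parts of finitely many affine charts $(X,Y)$, in each of which $\rho$ is monic of degree $d$ in $Y$. Let $(X_0,Y_0)$ be the centre of $B$. Choose $R\in[\delta,2\delta]$ so that the roots of $\rho(X_0,\cdot)$ are at distance at least $\delta/(2d+2)$ from the circle $|Y-Y_0|=R$. Then $\rho(X,\cdot)$ has no root on this circle for $|X-X_0|\le\delta^d/K$.

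Let $F(X,\cdot)$ be the remainder of $P(X,\cdot)$ on division by the monic factor of $\rho(X,\cdot)$ whose roots lie inside the circle. Both $F$ and $(P-F)/\rho$ are holomorphic on the resulting polydisc. Let $W(X)$ be the discriminant of $\rho(X,\cdot)$, which is nonzero because $\rho$ is square-free. Where $W\ne0$, the remainder is the Lagrange interpolant at the inner roots, and multiplication by $W$ clears its denominators. Thus (\ref{eq:BW}) and (\ref{eq:near}) give $|WF|\le K\e^{n\Delta+n\psi(a)}$. Now apply (\ref{eq:div}).
\end{proof}

Cover $\PP^2$ by $\preceq1$ balls $B_j$ of radius $r$. Let $F_j$ be given by Lemma~\ref{lem:local} on the tripled ball $3B_j$ if that ball meets $\Gamma$, and let $F_j=0$ otherwise. Choose a smooth partition of unity $\chi_j$ subordinate to the $B_j$, with $\sum|\d\chi_j|\preceq1$, that is constant within $r/4$ of each singular point. Define
\begin{equation}\label{eq:patch}
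f=\sum_j\chi_j\frac{P-F_j}{\rho},\qquad F=\sum_j\chi_jF_j=P-\rho f .
\end{equation}
On $B_l$ we have $\db f=\sum_j(\db\chi_j)(F_l-F_j)/\rho$, and each quotient is holomorphic on $3B_l\cap3B_j$. Hence $F$ and $\db f$ vanish at distances greater than $4r$ from $\Gamma$, and (\ref{eq:div}) gives
\begin{equation}\label{eq:patchbound}
|F|+|\db f|\preceq\e^{n\Delta+n\psi(a)}\qquad\text{within distance $4r$ of }\nu(a).
\end{equation}

\begin{prop}\label{prop:upper}
We have $\Lambda_n\preceq\e^{n\Delta}$. If \emph{(H1)} holds, then $\cond_n\le1+n^A\Lambda_n$.
\end{prop}

\begin{proof}
Lemma~\ref{lem:dbar}, applied to $\e^{-n\Delta}\nu^*f$, gives $h\in\Pi_{n-d}$ with $|h-f|\preceq\e^{n\Delta}$ on $\g$, in the coordinates $(x,y)$. Since $\rho=0$ on $\g$, there we have
\[
\nabla(p-\rho h)=\sum_j\chi_j\nabla F_j+(f-h)\nabla\rho .
\]
Cauchy's estimate for the $F_j$ shows that this is $\preceq\e^{n\Delta}$. For real $p$ we may replace $h$ by its real part.

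For a motion, let $V(t)p=(v_\ell\,p(z_\ell(t)))_\ell$. Differentiating $\CP Vp=Vp$ gives $\CP'Vp=(I-\CP)V'p$, and $\|\CP'\|_2=\|\CP'\CP\|_2$ because $\CP$ is an orthogonal projector. Replacing $p$ by $p-\rho h$ leaves $V(0)p$ unchanged, and the best $h$ makes $|V'(0)p|\le\Lambda_n\|p\|_\g\le n^A\Lambda_n\|p\|$.
\end{proof}

If $\Delta=0$, we can solve the $\db$-equation on $\PP^2$ instead of on the curve. This gives the following two results, which are proved in the appendices.

\begin{prop}\label{prop:ext}
Let $\Delta=0$. Every real $p\in\Pi_n$ agrees on $\g$ with a real polynomial in $\Pi_n$ that is $\preceq\|p\|_\g$ within a distance $\succeq1$ of $\g$ in $\CC^2$.
\end{prop}

\begin{prop}\label{prop:hefer}
Let $\Delta=0$ and $1\le k\le n$. For every real $p\in\Pi_k$ there are real polynomials $q_1,q_2$ in four variables, of total degree at most $k-1$, such that for all $z,z'\in\g$
\begin{equation}\label{eq:hefer}
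p(z)-p(z')=\sum_{i=1}^2(x_i-x_i')\,q_i(z,z'),\qquad |q_i(z,z')|\preceq\|p\|_\g .
\end{equation}
\end{prop}

\section{OPs on curves with $\Delta>0$}

Throughout this section $\Delta>0$, (H1) and (H2) hold, and $0<t\le\e^{-n\Delta}$. All estimates are uniform in $t$, and polynomials may have complex coefficients. Let $a,b$ be branches at a singular point $o$ with $\psi(b)-\psi(a)=\Delta$, so that $b$ maximises $\psi$ among the branches at $o$. Choose a real form $\sigma$ of degree $d$ with $\sigma(o)\ne0$, and let $\Gamma_t$ be the curve $\rho_t:=\rho-t\sigma=0$. On $\Gamma_t$ the branches at $o$ are joined. We shall see that values of size $\e^{n\psi(b)}$ on $b$ then produce a pole of strength $t\e^{n\psi(b)}$ on $a$.

\subsection{Moving the nodes}

The form $D=\rho_x^2+\rho_y^2$ is positive at the nonsingular points of $\g$, so it has finitely many zeros on $\Gamma$. For $w$ with $\rho(w)=0$ and $D(w)\neq 0$, put
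\[
\Phi_t(w)=w+s\,\big(0,\rho_x(w),\rho_y(w)\big),
\]
where $s$ is the small solution of $\rho_t(\Phi_t(w))=0$. This equation has the form $sD+O(s^2)=t(\sigma+O(s))$. After we substitute $s=D\tilde s$, $t=D^2\tilde t$ and divide by $D^2$, its coefficients are polynomials in $w$ and its derivative in $\tilde s$ at the origin is $1$. Thus, for $|w|=1$, $\Phi_t(w)$ is holomorphic and bounded in $|t|\le|D(w)|^2/K$. It extends homogeneously in $w$, and it moves the nodes by $\preceq t$ to real points of $\Gamma_t$.

Let $Q$ be a form of degree $k$, $n\le k\le n+d$, and let $[Q]$ be its maximum on the unit sphere. Fix $B>2A$, and let $\Omega\subset\CR$ be the set where $|D|\ge n^{-B}$; it contains the nodes. For each fixed $L$, Taylor's theorem gives forms $Q_j$ of degree $k+4j(d-1)$ with
\begin{equation}\label{eq:taylor}
\Big|Q\circ\Phi_t-\sum_{j<L}t^j\frac{Q_j}{D^{2j}}\Big|\le K^nt^{L/2}[Q]\qquad\text{on }\Omega,
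\end{equation}
where $K$ does not depend on $L$.

\begin{lem}\label{lem:BWt}
Let $p,q\in\Pi_k$ and $E=P-Q\circ\Phi_t$. If $\|p\|_\g\le1$ and $\|E\|\le1$, then
\[
|E|\preceq(\|E\|+t^2)\,\e^{n\psi}\qquad\text{on }\Omega .
\]
Moreover, $q$ vanishes at all the moved nodes only if $\rho_t$ divides $q$.
\end{lem}

\begin{proof}
After a rotation, $\rho$ contains the term $y^d$. Reducing $q$ modulo $\rho_t$, we may assume that its degree in $y$ is less than $d$. Let $I\subset\g$ consist of one fixed closed arc in each component, free of zeros of $D$. We first show that
\begin{equation}\label{eq:apriori}
[Q]\le K^n\max_I|q\circ\Phi_t| .
\end{equation}
Above each point of a large fixed circle $|x|=R$, the curve $\Gamma_t$ has $d$ uniformly separated points. They lie in $\Phi_t(S)$ for a fixed compact set $S$ in the finite part of $\Gamma\setminus\{D=0\}$. Interpolation in $y$ gives $[Q]\le K^n\max_S|q\circ\Phi_t|$. Choose a relatively compact open set in the same part of $\Gamma$ that contains $S\cup I$ and is connected within each component. On it $q\circ\Phi_t$ is holomorphic and bounded by $K^n[Q]$. By the two-constants theorem, for a fixed $\theta>0$,
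\[
\max_S|q\circ\Phi_t|\le\big(\max_I|q\circ\Phi_t|\big)^{\theta}\big(K^n[Q]\big)^{1-\theta},
\]
and (\ref{eq:apriori}) follows.

By (\ref{eq:taylor}), $D^{2L}E$ is, apart from the remainder, a form of degree $k+4L(d-1)\le2n$. Apply (H1) and (\ref{eq:BW}) to this form and divide by $D^{2L}$ to get
\begin{equation}\label{eq:Ebound}
|E|\preceq\big(\|E\|+K^nt^{L/2}[Q]\big)\e^{n\psi}\qquad\text{on }\Omega .
\end{equation}
Together with (\ref{eq:apriori}) this gives $[Q]\preceq K^n+K^{2n}t^{L/2}[Q]$. Since $t\le\e^{-n\Delta}$, for a large fixed $L$ we obtain first $[Q]\preceq K^n$ and then $K^nt^{L/2}[Q]\le t^2$. Now (\ref{eq:Ebound}) is the first assertion. If $q$ vanishes at the moved nodes, take $p=0$. The bound on $[Q]$ then holds for every multiple of the reduced $Q$, which must therefore be zero.
\end{proof}

In particular, moving the nodes does not change $\dim\CV_k$ for $k\le n+d$.

\subsection{A polynomial that is lost under the perturbation}

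\begin{prop}\label{prop:lost}
There is a real $p\in\Pi_n$ with $\|p\|_\g\le1$ such that $\|p-q\circ\Phi_t\|\succeq t\,\e^{n\Delta}$ for all $q\in\Pi_n$.
\end{prop}

\begin{proof}
Let $l(w)$ be the Hermitian product of $w$ with a unit vector representing $o$. We work in the chart $l=1$, with generic coordinates $(X,Y)$, and regard forms as functions. Let $\zeta$ be a local coordinate on each branch at $o$. Factor $\rho=\rho_b\rho_*$ near $o$, where $\rho_b=0$ is the branch $b$, and let $m\ge1$ be the order of vanishing of $\rho_b$ on the branch $a$.

Holomorphic differentials on the branches are regular differentials of the singular curve~\cite[Ch.~IV]{Se}, and for a plane curve these are generated by $\d X/\partial_Y\rho$. So there is a holomorphic germ $h$ at $o$ for which the differential $\omega_t=h\,\d X/\partial_Y\rho_t$ on $\Gamma_t$ satisfies
\[
\omega_0=\zeta^{m-1}\d\zeta\ \text{ on the branch $a$},\qquad \omega_0=0\ \text{ on the other branches}.
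\]
The part of $\Gamma_t$ in a small fixed ball about $o$ is smooth, and $\omega_t$ is holomorphic on it. Its boundary is homologous to the image under $\Phi_t$ of one circle on each branch. By Stokes' theorem,
\begin{equation}\label{eq:stokes}
\oint(f\circ\Phi_t)\,\Phi_t^*\omega_t=0
\end{equation}
for every $f$ holomorphic near the closed ball. Here $\Phi_t$ is regarded as a map into $\PP^2$ and $\oint$ is the sum of the integrals over the circles. By Cauchy's theorem we may shrink them to $|\zeta|=\delta$, and they lie in $\Omega$ if $B$ is large.

For some fixed $c$, the differential $\Phi_t^*\omega_t$ is holomorphic and bounded by $|\zeta|^{-c}$ when $\zeta\ne0$ is small and $|t|\le|\zeta|^c$. Hence its derivative $\omega'$ at $t=0$ is a fixed meromorphic differential on the branches. Differentiate (\ref{eq:stokes}) at $t=0$ with $f=\rho_*$. Since $\rho_*=t\sigma/\rho_b$ on $\Gamma_t$, we obtain
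\begin{equation}\label{eq:residue}
\oint\rho_*\,\omega'=-\oint_a\frac{\sigma}{\rho_b}\,\zeta^{m-1}\d\zeta\ne0 .
\end{equation}

Let $\chi$ be a cut-off function on the branch $b$, equal to $1$ for $|\zeta|\le\delta/2$ and to $0$ for $|\zeta|\ge\delta$. Apply Lemma~\ref{lem:dbar} to $\chi\,\e^{n\psi(b)}\rho_*$, extended by zero, with $j$ exceeding the pole orders of $\omega'$. The lemma applies because $\rho_*$ vanishes on the other branches at $o$. After division by a power of $n$, it gives $p\in\Pi_n$ such that, by (\ref{eq:residue}),
\begin{equation}\label{eq:peak}
\|p\|_\g\le1,\qquad \Big|\oint P\omega'\Big|\succeq\e^{n\psi(b)} .
\end{equation}

Choose $q\in\Pi_n$ to minimise $\varepsilon=\|p-q\circ\Phi_t\|$, so that $\varepsilon\le1$, and let $E$ be as in Lemma~\ref{lem:BWt}. The vector $\Phi_t(w)$ need not lie in our chart, so (\ref{eq:stokes}) for $f=Q$ reads
\[
\oint(P-E)\,\eta_t=0,\qquad \eta_t=l(\Phi_t(w))^{-n}\,\Phi_t^*\omega_t .
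\]
On the circles we have $\eta_t=\omega_0+t\omega'+t\beta\omega_0+t^2\eta$, with $|\beta|+|\eta|\preceq1$. Now $\oint P\omega_0=0$, and $\omega_0$ is supported on the branch $a$. Therefore (\ref{eq:BW}) and Lemma~\ref{lem:BWt} give
\[
t\,\Big|\oint P\omega'\Big|\preceq t\,\e^{n\psi(a)}+t^2\e^{n\psi(b)}+(\varepsilon+t^2)\big(\e^{n\psi(a)}+t\,\e^{n\psi(b)}\big).
\]
Since $t\e^{n\psi(b)}\le\e^{n\psi(a)}$, it follows from (\ref{eq:peak}) that $t\e^{n\Delta}\preceq\varepsilon+t$. Hence $\varepsilon\succeq t\e^{n\Delta}$. The real or the imaginary part of $p$ has the required property.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
The upper bound is Proposition~\ref{prop:upper}, and the lower bound is trivial if $\Delta=0$. Let $\Delta>0$ and write the polynomial of Proposition~\ref{prop:lost} as $p=\bY\bm c$, with $|\bm c|\le1$. The distance from $C\bm c$ to the range of $C^t$ is $\succeq t\e^{n\Delta}$. This proves the first bound in (\ref{eq:lower}) and, on letting $t\to0$, the bound on $\cond_n$.

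For the Jacobi matrices, fix a node $z=(\xi_1,\xi_2)$. By (H2) and symmetry we may assume $|\rho_x(z)|\succeq1$. Write $f=p-p(z)=\sum(x_i-\xi_i)f_i$ and $\rho=\sum(x_i-\xi_i)\rho_i$, with $f_i\in\Pi_{n-1}$ and bounded $\rho_i\in\Pi_{d-1}$. On $\g$, the polynomial $H=\rho_1f_2-\rho_2f_1$ satisfies
\[
(x_1-\xi_1)H=-\rho_2f,\qquad (x_2-\xi_2)H=\rho_1f .
\]
The arc given by (\ref{eq:arc}) for $H$ contains a point at distance $\succeq1$ from $z$, so $\|H\|_\g\preceq1$. Expand $\rho_1$ about $z$, where it equals $\rho_x(z)$, in the second identity. This gives $f=\sum(x_i-\xi_i)q_i$ on $\g$, with $q_i\in\Pi_{n+d-2}$ and $\|q_i\|_\g\preceq1$.

Now extend both bases through degree $n+d$ and pad $\bm c$ with zeros. With $\bm e_0$ the first unit vector, we have shown that
\[
\bm c-p(z)\bm e_0=\sum_i(J_i-\xi_iI_-)\bm c_i,\qquad |\bm c_i|\preceq1 .
\]
Multiply by the row $\bY^t(\Phi_t(z))$ and use the recurrences (\ref{eq:rec}) for the moved nodes. For $q=\bY^t\bm c\in\Pi_n$ this gives
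\[
|q(\Phi_t(z))-p(z)|\preceq\big(\|J^t-J\|+t\big)\,|\bY^t(\Phi_t(z))| .
\]
Summing the squares over the nodes with weights $v_\ell^2$, we obtain $t\e^{n\Delta}\preceq\|J^t-J\|+t$, which implies the second bound in (\ref{eq:lower}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(ii)]
Take $t=\min\{\e^{-n\Delta},n^{-c}u\}$ for a large fixed $c$. Exact products with the original matrices are admissible rounded products with the perturbed ones, so the algorithm can be made to give the same output for both. By (\ref{eq:lower}), that output has error $\succeq t\e^{n\Delta}$ for one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
The upper bound is Proposition~\ref{prop:upper}. If $\Delta=0$, the lower bound follows from the tangential derivative of a linear polynomial, and the extension property is Proposition~\ref{prop:ext}. If $\Delta>0$, choose data that satisfy (H1) and (H2). Then $\e^{n\Delta}\preceq\cond_n\le1+n^A\Lambda_n$. The extension property fails, since by Cauchy's estimate it would give $\Lambda_n\preceq1$.
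\end{proof}

\section{OPs on curves with $\Delta=0$}\label{sect:alg}

In this section $\Delta=0$ and (H1) holds. Orthogonality is not the only property that an algorithm must preserve. On $y=x^2$, $1\le x\le2$, suppose that we form $\CX_1\bm v$ with an error $\bm e$ and afterwards multiply only by $\CX_2$. The vector that represents $p=p_0(y)+xp_1(y)$ acquires the error $p_1(\CX_2)\bm e$, and $p_1$ is exponentially large on $\g$ when $p$ is the Chebyshev polynomial $T_{2n}(2x-3)$. Reorthogonalisation does not change the computed span. (The method of~\cite{FOX2} also imposes a known band structure, which general data do not have.) We therefore enforce both recurrences at every step.

\subsection{The linearised recurrences}

Call a matrix of the shape of $J_i$ \emph{Hessenberg} if its blocks $(j',j)$ vanish for $j'>j+1$. The following result holds with $C$ and $J$ truncated at any degree up to $n$.

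\begin{prop}\label{prop:rigid}
Suppose that the first column of $Z$ is zero, that $G_1,G_2$ are Hessenberg, and that
\[
ZJ_i-\CX_iZ_-=CG_i+F_i,\qquad i=1,2 .
\]
Then $\|Z-CT\|\preceq\|F_1\|+\|F_2\|$ for a block upper triangular $T$ with zero first column.
\end{prop}

\begin{proof}
We may assume that the $\CX_i$ are diagonal. Let $p=\bY\bm c$ be a basis polynomial of degree $k\ge1$, and expand the polynomials in (\ref{eq:hefer}) as $q_i(z,z')=\bY_-(z)\bm q_i(z')$. Then $|\bm q_i|\preceq1$ on $\g$. By orthogonality, the entries of $\bm q_i$ in block $j$ are polynomials of degree at most $k-1-j$. In coefficients, (\ref{eq:hefer}) reads
\[
\bm c-p(z')\bm e_0=\sum_i(J_i-x_i'I_-)\,\bm q_i(z') .
\]
Put $z'=z_\ell$ and multiply by row $\ell$ of $Z$ to get
\[
(Z\bm c)_\ell=v_\ell\sum_i\bY(z_\ell)G_i\bm q_i(z_\ell)+\sum_i\big(F_i\bm q_i(z_\ell)\big)_\ell .
\]
Since $G_i$ is Hessenberg, $\bY G_i\bm q_i$ is a polynomial of degree at most $(j+1)+(k-1-j)=k$. The first sum therefore defines a column of $CT$. The second defines a vector of norm $\preceq\|F_1\|+\|F_2\|$.
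\end{proof}

\subsection{The Lanczos algorithm with refinement}

The algorithm follows each block Lanczos step with one regularised Gauss--Newton step for (\ref{eq:rec}). It has a parameter $\lambda=n^{-c_0}$, where $c_0$ is a sufficiently large constant depending on $\g$ and $A$. Start with $\hat C=\bm v$ and do the following for $k=1,\ldots,n$.
\begin{enumerate}
\item Form $W=(I-\hat C\hat C^{\top})\big(\CX_1\hat\CC_{k-1}\,|\,\CX_2\hat\CC_{k-1}\big)$, and append its $\dim\CV_k$ leading left singular vectors to $\hat C$.
\item Let $\hat J_i$ be the Hessenberg part of $\hat C^{\top}\CX_i\hat C_-$, and let $R_i=\CX_i\hat C_--\hat C\hat J_i$. For $\xi=(E,G_1,G_2)$, where $E$ has zero first column and the $G_i$ are Hessenberg, define
\[
\CA\xi=\big(\CX_iE_--E\hat J_i-\hat CG_i\big)_{i=1,2}.
\]
Starting from $\xi=0$, perform $\lceil\tau^{-1}\lambda^{-2}\log\lambda^{-1}\rceil$ steps of
\begin{equation}\label{eq:iter}
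\xi\leftarrow\xi-\tau\big(\CA^{\top}(\CA\xi+R)+\lambda^2\xi\big),
\end{equation}
where $\tau>0$ is a constant with $\tau(\|\CA\|_2^2+1)\le1$.
\item Replace $\hat C$ by the orthonormal factor in the QR decomposition (with positive diagonal) of $\hat C+E$, keeping the first column equal to $\bm v$.
\end{enumerate}
Finally, return $\hat C$ and the block-tridiagonal parts of $\hat C^{\top}\CX_i\hat C_-$.

\subsection{Numerical stability and computational complexity}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(i)]
Let $u\le\lambda^4$. Call $\hat C$ \emph{$\varepsilon$-accurate} if $\|\hat C-C\|\le\varepsilon$ for some orthonormal OP basis. In the error estimates below, the exponents hidden in $\preceq$ depend neither on $k$ nor on $c_0$.

\emph{Step 1.} Suppose that $\hat C$ is $\varepsilon_{k-1}$-accurate through degree $k-1$. For exact data $W=\CC_k(B_1\,|\,B_2)$, where $B_i$ is block $(k,k-1)$ of $J_i$. Apply (\ref{eq:hefer}) to $p=\YY_k\bm c$, with $z'$ fixed, and project onto $\CV_k$. This gives $\bm c=B_1\bm c_1+B_2\bm c_2$ with $|\bm c_i|\preceq|\bm c|$. So the exact $W$ has rank $\dim\CV_k$, and its nonzero singular values are $\succeq1$. By Wedin's theorem on singular subspaces~\cite{SS}, the enlarged $\hat C$ is $\varepsilon$-accurate with $u\le\varepsilon\preceq\varepsilon_{k-1}+u$.

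\emph{Step 2.} Suppose that $\varepsilon\le\lambda$ and put $\eta=\lambda\varepsilon+u$. The correction $\xi_0=(C-\hat C,J-\hat J)$ has norm $\preceq\varepsilon$. With the exact residual,
\[
\CA\xi_0+R=\big((C-\hat C)(J_i-\hat J_i)\big)_{i=1,2}.
\]
With the computed residual we therefore have $\|\CA\xi_0+R\|\preceq\varepsilon^2+u\le\eta$ and $\|R\|\preceq\varepsilon$. Let $\xi_*$ minimise $\|\CA\xi+R\|^2+\lambda^2\|\xi\|^2$. Comparison with $\xi_0$ gives
\[
\|\CA\xi_*+R\|+\lambda\|\xi_*\|\preceq\eta .
\]
The iteration (\ref{eq:iter}) contracts towards $\xi_*$ by the factor $1-\tau\lambda^2$, and each step commits an error $\preceq u(\|\xi\|+\|R\|)$. Since $u\lambda^{-2}\le\lambda^2$, its output $\xi$ satisfies $\|\xi-\xi_*\|\preceq\lambda(\|\xi_*\|+\|R\|)\preceq\eta$. Hence
\[
\|\CA(\xi-\xi_0)\|\preceq\eta,\qquad \|\xi-\xi_0\|\preceq\eta/\lambda\le2\lambda .
\]
Replacing $\hat C,\hat J$ by $C,J$ in $\CA(\xi-\xi_0)$ changes it by $\preceq\varepsilon\eta/\lambda\le\eta$. The first component of $\xi-\xi_0$ is $Z=\hat C+E-C$, so Proposition~\ref{prop:rigid} gives a block upper triangular $T$ with
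\[
\|\hat C+E-C(I+T)\|\preceq\eta,\qquad \|T\|\preceq\lambda .
\]

\emph{Step 3.} For large $c_0$ we have $\|T\|\le1/4$. The orthogonal QR factor of $I+T$ is block upper triangular, and hence block diagonal. So the orthonormal factor of $C(I+T)$ is the connection matrix of another orthonormal OP basis. The orthonormal factor is a Lipschitz function of a well-conditioned matrix~\cite[Ch.~19]{Hi}, so the new $\hat C$ has error $\preceq\eta$.

We have shown that, for a constant $c_1$ independent of $k$ and $c_0$,
\[
\varepsilon\le n^{c_1}(\varepsilon_{k-1}+u),\qquad \varepsilon_k\le n^{c_1}(\lambda\varepsilon_{k-1}+u),
\]
provided that $\varepsilon\le\lambda$. Choose $c_0>c_1+1$, large enough for the preceding steps. By induction, $\varepsilon_k\le2n^{c_1}u$ for all $k$, and the proviso holds because $3n^{2c_1}\lambda^4\le\lambda$. The bound on $\hat J$ follows from $J_i=C^{\top}\CX_iC_-$. There are $\preceq1$ iterations in total, and each uses $O(n)$ matrix--vector products and $O(Mn^2)$ other operations.
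\end{proof}

\section{Conclusion}

Under (H1) and (H2), the number $\Delta$ decides whether OPs on bounded arcs of a planar curve can be computed stably from their multiplication matrices. If $\Delta=0$ and $M$ is polynomial in $n$, then $O(\log n)$ guard digits suffice. If $\Delta>0$, then at least $n\Delta/\log10-O(\log n)$ decimal guard digits are necessary. The curves $y=\phi$ and $y^2=\phi$ over an interval always fall in the first case, whereas $y^3=\phi$ can fall in the second.

We have not optimised the powers of $n$, and the cost of our algorithm is polynomial, not linear as in~\cite{FOX2}. Whether refining only a bounded number of recent blocks gives a stable method remains open. The lower bounds concern perturbations that leave the curve, so they do not apply to a method that exploits an exact equation or parametrisation. Space curves, surfaces of revolution and unbounded arcs are not treated here.

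\appendix

\section{Extension to a complex neighbourhood}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
Let $\|p\|_\g\le1$. Since $\Delta=0$, the function $G(w)=|w|\e^{\psi}$ is well defined and continuous on the cone $\rho(w)=0$ in $\CC^3$, and $\log G$ is plurisubharmonic on its regular part. We extend a power of $G$ to $\CC^3$, up to factors $\preceq1$.

Fix a unit vector $w_*$ with $\rho(w_*)\ne0$, and let $s_1(w),\ldots,s_d(w)$ be the roots of $s\mapsto\rho(w+sw_*)$. Their product is a constant multiple of $\rho(w)$. With $m=n-2d$ and a large constant $K_0$, define for $w\ne0$
\begin{align*}
T_j&=G(w+s_jw_*)^m\prod_{l\ne j}\max\{|s_l|,\delta|w|\},\qquad 1\le j\le d,\\
T_0&=\big(K_0\,\delta^{-1}|s_1\cdots s_d|^{1/d}\big)^m|w|^{d-1}.
\end{align*}
Let $\Psi$ be the maximum of $T_0$ and those $T_j$ for which $|s_j|\le4\delta|w|$. It is positive and absolutely homogeneous of degree $n-d-1$.

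A term with $3\delta|w|\le|s_j|\le5\delta|w|$ is strictly smaller than $\Psi$. Indeed, if some $|s_l|\le\delta|w|$, then $T_j\le\frac23T_l$ by (\ref{eq:near}). Otherwise $T_0\ge K_0^m|w|^{m+d-1}\ge2T_j$. Thus the cut-off at $4\delta|w|$ is never active, and $\Psi$ is continuous. Off the discriminant hypersurface the $s_j$ are locally holomorphic, so $\log\Psi$ is locally a maximum of plurisubharmonic functions. By continuity it is plurisubharmonic on all of $\CC^3\setminus\{0\}$.

Suppose that the unit vector $w$ represents a point within $4r=4\delta^{d+1}$ of $\nu(a)$. Then $|s_1\cdots s_d|^{1/d}/\delta=o(1)$, so $T_0\le\e^{n\psi(a)}$ and some $|s_j|\le\delta$. By (\ref{eq:near}),
\begin{equation}\label{eq:Psi}
\e^{n\psi(a)}\preceq\Psi(w)\preceq\e^{n\psi(a)} .
\end{equation}
Hence the sections in (\ref{eq:patch}) satisfy $|F|+|\db f|\preceq\Psi$ on $\PP^2$, by (\ref{eq:patchbound}).

Now $\CO(n-d)=K_{\PP^2}\otimes\CO(n-d+3)$. The weight $\Psi|w|^4$ defines a metric on the second factor whose curvature is at least a fixed multiple of the Fubini--Study form. H\"ormander's theorem gives $U$ with $\db U=\db f$ and $\int|U|^2\Psi^{-2}\preceq1$. Then $H=f-U$ is a form of degree $n-d$, and $P-\rho H=F+\rho U$ satisfies $\int|P-\rho H|^2\Psi^{-2}\preceq1$. By (\ref{eq:Psi}) and the mean value inequality on balls of radius $r$, we have $|p-\rho h|\preceq1$ within distance $r/K$ of $\g$. This neighbourhood is invariant under conjugation, so we may replace the coefficients of $h$ by their real parts.
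\end{proof}

\section{Divided differences without loss of degree}

We use the following case of Skoda's division theorem~\cite{Sk}. Let $f,g_1,g_2$ be entire on $\CC^4$, let $|g|^2=|g_1|^2+|g_2|^2$, and let $\varphi$ be plurisubharmonic. If the right-hand side below is finite, then $f=g_1q_1+g_2q_2$ for entire functions $q_i$ with
\begin{equation}\label{eq:skoda}
\int\big(|q_1|^2+|q_2|^2\big)|g|^{-3}\e^{-\varphi}\le3\int|f|^2|g|^{-5}\e^{-\varphi}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:hefer}]
For bounded $k$ the assertion is a matter of finite-dimensional linear algebra. It therefore suffices to prove it for $k=n$, with $n$ large. By Proposition~\ref{prop:ext} and scaling, we may assume that $|p|\le1$ within distance $2r$ of $\g$ in $\CC^2$, where now $r\le1$ is some number with $r\succeq1$. Put $\Theta(z)=\max_{|\zeta|\le r}|p(z+\zeta)|$ and take
\[
f=p(z)-p(z'),\qquad g=z-z',\qquad
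\e^{\varphi}=\big(1+\Theta(z)^2+\Theta(z')^2\big)\big(1+|z|^2+|z'|^2\big)^{5/2}.
\]
Since $\log\Theta$ is plurisubharmonic, so is $\varphi$. The Schwarz lemma gives $|f|\le2(\Theta(z)+\Theta(z'))\min\{1,|g|/r\}$. Hence the right-hand side of (\ref{eq:skoda}) is at most
\[
K\int_{\CC^2}\min\{1,|g|^2/r^2\}\,|g|^{-5}\,\d g\int_{\CC^2}(1+|z|^2)^{-5/2}\,\d z\le K/r .
\]

The weight on the left of (\ref{eq:skoda}) is at least a positive multiple of $(1+|z|^2+|z'|^2)^{-n-4}$. For this radial weight the homogeneous parts of an entire function are orthogonal, and a nonzero part of degree $j$ is square integrable on $\CC^4$ only if $j<n$. So the $q_i$ are polynomials of total degree at most $n-1$.

Within distance $r$ of $\g\times\g$, the same weight $|g|^{-3}\e^{-\varphi}$ is at least $1/K$. The mean value inequality gives $|q_i|\le Kr^{-9/2}$ on $\g\times\g$. Taking real parts of the coefficients completes the proof.
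\end{proof}

\end{document}
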